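# A Nearly Quadratic Lower Bound for the SVM Regularization Path on Ordinary Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The solutions of the support vector machine (SVM) form a piecewise-linear path in the regularization parameter. Specially designed data can make this path exponentially long, but on ordinary data the observed number of breakpoints is a small multiple of the sample size $n$. In this paper we show that for the radial kernel this observation does not extend to the entire path. For independent samples on the real line with noisy labels, under mild conditions, the path has at least $n^{2-o(1)}$ breakpoints with probability tending to one. The conditions hold for any two Gaussian mixtures whose Bayes rule is not constant. In every dimension $p$ we obtain $n^{1+1/(2p+2)-o(1)}$ breakpoints for a halfspace with random label noise.

**Keywords:** support vector machines, regularization path, radial kernel, effective rank, average-case complexity

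## 1. Introduction

Given training pairs $(x_i,y_i)\in\mathbb R^p\times\{-1,+1\}$, $i=1,\dots,n$, the kernel SVM fits $f=\beta_0+g$ by solving

$$\min_{\beta_0,g}\ \sum_{i=1}^n[1-y_if(x_i)]_++\frac\lambda2\|g\|^2. \tag{1}$$

We take the norm to be that of the radial kernel $K(x,x')=\exp(-\gamma|x-x'|^2)$, with $\gamma>0$ fixed. Hastie et al. (2004) compute the solution for all $\lambda$ by moving from one breakpoint of the Lagrange multipliers to the next. They report that the number of moves is about four to six times the size of the smaller class. Their mixture example, with $n=200$ and $\gamma=1$, takes about 630.

Their Table 1 records a second observation. For $\gamma=1$, $0.5$ and $0.1$, the computed paths never get below 12, 21 and 33 training errors, which they attribute to the low effective rank of the Gram matrix. In exact arithmetic this matrix is positive definite, and the path continues until no errors remain. These three computed paths are therefore initial stretches of the entire path.

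What happens on the rest of it? One might expect the remaining errors to be absorbed one at a time, at a few moves each. We show instead that a large part of the sample keeps returning to the margin.

The reason is as follows. As $\lambda$ decreases, the fit behaves like a polynomial of increasing degree, roughly the number of eigenvalues of the Gram matrix that exceed $\lambda$. Where the labels are noisy but mostly $+1$, the fit ripples around the level 1, and the multiplier of a positive point is 1 in a trough and 0 on a crest. A small increase in the degree shifts the ripples, and the multipliers must change with them. On the line we prove that this costs nearly $n$ moves and happens nearly $n$ times.

Section 2 states the results. Sections 3–5 treat the line, Section 6 treats higher dimensions, and Section 7 discusses earlier work.

## 2. Problem Setup

Write $\theta_i=\alpha_iy_i$, where $\alpha_i\in[0,1]$ are the Lagrange multipliers, and $\xi_i=[1-y_if(x_i)]_+$. The KKT conditions are

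$$\lambda g=\sum_i\theta_iK(\cdot,x_i),\qquad \sum_i\theta_i=0,\qquad 
\alpha_i=\begin{cases}1&\text{if }y_if(x_i)<1,\\0&\text{if }y_if(x_i)>1.\end{cases}\tag{2}$$

The points with $y_if(x_i)=1$ form the *elbow*. If the optimal intercept is not unique, we take the midpoint of its range. For distinct inputs the dual problem is strictly concave, so $\alpha(\lambda)$ is unique, continuous and piecewise linear. A *breakpoint* is a value of $\lambda$ at which its slope changes.

Throughout, the pairs are independent draws from a fixed distribution, $n$ is large, and $L=\lceil\log n\rceil$. The letters $c,C$ denote positive constants that depend only on the distribution and on $\gamma$.

### 2.1 Results

For $p=1$, let $\eta(x)=\Pr(Y=+1\mid X=x)$. We assume the following, after translating or reflecting the line if necessary.

- **(A1)** $X$ has a density, and $\mathrm E\,e^{c|X|}<\infty$ for some $c>0$.
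- **(A2)** On a bounded open interval $I\ni0$, the density is bounded away from $0$ and $\infty$, and $\eta$ is bounded away from 0 and 1.
- **(A3)** Within $I$, we have $\eta\le\frac12$ to the left of 0 and $\eta\ge\frac12$ to the right. Moreover $\eta\ge\frac12+c$ on a compact interval $A\subset I$ of positive length.

If both classes are finite Gaussian mixtures, then $\eta$ is analytic, and these conditions hold as soon as $\eta-\frac12$ takes both signs.

**Theorem 1** *Let $p=1$, assume (A1)–(A3), and let $L^{120}\le T\le n/L^{120}$. With probability tending to one, the path has at least $nT/L^{220}$ breakpoints in $[e^{-2T},e^{-T}]$. In particular, the entire path has at least $n^2/L^{340}$ breakpoints.*

**Theorem 2** *Let $X$ be uniform on $[-1,1]^p$, and let $Y$ be the sign of its first coordinate, flipped with probability $1/3$. With probability tending to one, the path has at least $n^{1+1/(2p+2)}/L^6$ breakpoints.*

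We have not tried to reduce the powers of $L$.

### 2.2 The Radial Kernel

The functions $e_j(x)=\sqrt{(2\gamma)^{|j|}/j!}\;x^je^{-\gamma x\cdot x}$, with $j$ a multi-index, are an orthonormal basis of the kernel space (Steinwart et al., 2006). By Cauchy–Schwarz, $g$ extends to an entire function with $|g(z)|\le\|g\|e^{2\gamma|\operatorname{Im}z|^2}$.

Comparison with $f=0$ in (1) gives $\sum\xi_i\le n$ and $\|g\|^2\le2n/\lambda$. When both classes are present, $|\beta_0|\le1+\|g\|$. Hence for $\lambda\le1$,

$$|f(z)|+1\le C\sqrt{n/\lambda}\;e^{2\gamma|\operatorname{Im}z|^2}.\tag{3}$$

The multipliers nearly annihilate any function that obeys a much smaller bound of this form.

**Lemma 3** *Suppose the inputs lie in $[-L^2,L^2]^p$, $e^{-2n}\le\lambda\le1$ and $0\le r\le n$. If $u$ is entire and $|u(z)|\le M(1+|z|)^re^{2\gamma|\operatorname{Im}z|^2}$, then*

$$\Big|\sum_i\theta_iu(x_i)\Big|\le M\sqrt\lambda\;n^{C(r+1)}.$$

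**Proof** Expand $e^{\gamma z\cdot z}u(z)=\sum a_jz^j$. This function is bounded by $M(1+|z|)^re^{\gamma|z|^2}$, so Cauchy's estimate on $|z_l|^2=j_l/2\gamma$ gives

$$|a_j|\le M\big(1+\sqrt{|j|/2\gamma}\big)^r\prod_l(2e\gamma/j_l)^{j_l/2}.$$

Our sum equals $\sum_ja_jm_j$, where $m_j=\sum_i\theta_ix_i^je^{-\gamma|x_i|^2}$. By (2), $|m_j|\le\lambda\|g\|\sqrt{j!/(2\gamma)^{|j|}}$, and $\lambda\|g\|\le\sqrt{2n\lambda}$. By Stirling's formula, the terms with $|j|\le n^2$ total at most $M\sqrt\lambda\,n^{C(r+1)}$.

For $|j|>n^2$ we use $|m_j|\le nL^{2|j|}$, which gives $|a_jm_j|\le Me^{-|j|}$. These terms total less than $M\sqrt\lambda$. ■

### 2.3 Ties

We will count changes in the multipliers, so we need to know that few occur at once. Say that point $i$ *departs* at $\lambda_0$ if $\alpha_i(\lambda_0)\in\{0,1\}$ and $0<\alpha_i(\lambda)<1$ for $\lambda$ slightly below $\lambda_0$. Such a $\lambda_0$ is a breakpoint.

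**Lemma 4** *If $X$ has a density, then almost surely at most three points depart at each $\lambda_0>0$.*

**Proof** Write $K_{ij}=K(x_i,x_j)$. Distinct monomials in the entries $K_{ij}$, $i<j$, are exponentials of distinct quadratic forms in the inputs, and so are linearly independent. A nonzero polynomial in these entries is thus a nonzero analytic function of the inputs, and almost surely does not vanish. We show that four departures force one of finitely many such polynomials to vanish.

If no multiplier equals 1 at $\lambda_0$, then (2) gives $\alpha(\lambda)=(\lambda/\lambda_0)\alpha(\lambda_0)$ for $\lambda<\lambda_0$, and no point departs. So fix $l$ with $\alpha_l(\lambda_0)=1$. Among the four points there are two, $i,j\ne l$, with the same label. Letting $\lambda\uparrow\lambda_0$ shows that both are at the elbow for some optimal intercept. Let $F=\{k:0<\alpha_k(\lambda_0)<1\}$.

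If $F$ is empty, then $f(x_i)=f(x_j)$ is a linear relation among the entries, with integer coefficients, in which $K_{il}$ has coefficient $y_l$.

Otherwise, solve the elbow equations on $F$, together with $\sum\theta_k=0$, for $\alpha_F$ and $\lambda\beta_0$. This gives $\lambda(f(x_i)-y_i)=u_i+\lambda v_i$, and likewise for $j$, with coefficients rational in the entries. The entry $K_{il}$ appears only in $u_i$, and $K_{jl}$ only in $u_j$, each with coefficient $y_l$. If $v_j\not\equiv0$, then $u_iv_j-u_jv_i$ is a nonzero rational function that vanishes on our sample. If $v_j\equiv0$, then $u_j$ is such a function. ■

## 3. Two Bounds on the Fit

In Sections 3–5 we are in the setting of Theorem 1, and all regularization parameters lie in $[e^{-2T},e^{-T}]$. Fix a compact interval $J\subset I$ whose interior contains $0$ and $A$, and put $\delta=L^2/n$. We call a sample *typical* if the following hold.

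- The inputs are distinct and lie in $[-L^2,L^2]$. Each input in $J$ is at distance at least $n^{-3}$ from all the others.
- Every subinterval of $I$ of length $\delta$ contains between $cL^2$ and $CL^2$ points of each class.
- In every such subinterval of $A$, the labels sum to at least $cL^2$.

By Chernoff and union bounds, the sample is typical with probability tending to one.

### 3.1 The Fit in the Noisy Region

**Lemma 5** *For a typical sample, there is a real polynomial $P$ of degree at most $k=\lceil T\rceil$ with $|f-P|\le e^{-T}$ at all complex points within distance 2 of $I$. Moreover,*

$$|f(z)|\le Cn\,e^{CT|\operatorname{Im}z|}\qquad(\operatorname{Re}z\in J,\ |\operatorname{Im}z|\le1).$$

**Proof** By (3), $|f|\le Ce^{2T}$ on a disc of large fixed radius. The Taylor polynomial of degree $k$ therefore has the stated accuracy.

Choose a compact interval $J_1\subset I$ with $J$ in its interior, and let $d(x)$ be the distance from $x$ to $J_1$. The Bernstein–Walsh inequality states that $|P(z)|\le e^{k\Gamma(z)}\max_{J_1}|P|$, where $\Gamma$ is the Green function of the complement of $J_1$. On the real line $\Gamma(x)\le C\min\{\sqrt{d(x)},\log(2+|x|)\}$. For $\operatorname{Re}z\in J$ we have $\Gamma(z)\le C|\operatorname{Im}z|$. So it suffices to prove $\max_{J_1}|P|\le Cn$, and we may assume $P\not\equiv0$.

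Let $x^*$ maximize $|P(x)|e^{-Bkd(x)}$ over $\mathbb R$. Then $|P(x^*)|\ge\max_{J_1}|P|$ and $Bd(x^*)\le C\sqrt{d(x^*)}$. For a large constant $B$, this places $x^*$ in a fixed compact subset of $I$. Using maximality near $x^*$ and Bernstein–Walsh far from it, we get

$$\log|P(x)/P(x^*)|\le Ck\log(1+|x-x^*|),\qquad x\in\mathbb R.$$

Since $\log|P|$ is at most its Poisson integral, $\log|P(x^*+\zeta)/P(x^*)|\le Ck|\zeta|\log(1/|\zeta|)$ for complex $|\zeta|\le\frac12$. This is $O(1)$ for $|\zeta|\le1/(kL)$.

As $kL\delta\to0$, Cauchy's estimate gives $P(x)/P(x^*)\ge\frac12$ for $|x-x^*|\le\delta$. That interval contains a point whose label has the opposite sign to $P(x^*)$. Its loss is at most $n$, so $|P(x^*)|\le2n+2$. ■

### 3.2 The Fit Times the Transform of the Multipliers

Define

$$S(z)=\sum_i\frac{\theta_i}{z-x_i},\qquad q(z)=\max\Big\{1,\ \frac{1}{n^2\min_i|z-x_i|}\Big\}.$$

The factor $q$ only accounts for the poles, and $\int_{\mathbb R}\log q\le2/n$. Off the real axis $f$ can be exponentially large. The next lemma shows that $S$ is then correspondingly small.

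**Lemma 6** *Consider two typical samples with the same inputs, whose labels agree outside $J$. Let $f$ be the fit to the first at $\lambda$, and let $\tilde\theta,\tilde S$ belong to the second at $\tilde\lambda\le\lambda$. For $v\in[-1,1]$,*

$$\sum_i|\tilde\theta_i|\,|f(x_i)-v|\le Cn^2,\qquad |(f(z)-v)\tilde S(z)|\le n^Cq(z)\quad(|\operatorname{Im}z|\le2).$$

**Proof** By (2), $\sum\tilde\theta_if(x_i)=\tilde\lambda\langle\tilde g,g\rangle\le2n$. The terms with $x_i\in J$ are $O(n)$ by Lemma 5. Each other term equals $\tilde\alpha_iy_if(x_i)\ge-\xi_i$. This proves the first bound. For the second, write

$$(f(z)-v)\tilde S(z)=\sum_i\tilde\theta_i\frac{f(x_i)-v}{z-x_i}+\sum_i\tilde\theta_iu(x_i),\qquad u(\zeta)=\frac{f(z)-f(\zeta)}{z-\zeta}.$$

The first sum is at most $Cn^4q(z)$ in modulus. By (3) and the maximum principle, Lemma 3 applies to $u$ with $r=0$ and $M=C\sqrt{n/\lambda}$. It bounds the second sum by $n^C$. ■

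We use this through the Poisson–Jensen inequality in the strip $0<\operatorname{Im}z<2$. Suppose $\Phi$ is analytic in the plane apart from finitely many real poles, and is bounded at infinity in the strip. Then

$$\log|\Phi(z)|\le\int\log|\Phi|\,d\omega_z.\tag{4}$$

The harmonic measure $\omega_z$ gives mass $\operatorname{Im}z/2$ to the upper edge, and has density at most $\operatorname{Im}z/(\pi|x-z|^2)$ on the real axis.

## 4. The Size of the Ripples

Let $A^\circ$ be the middle third of $A$, and put $a=L^{25}$. We show that the fit is unlikely to be extremely flat on $A^\circ$. Flatness there would make the fit near 0 insensitive to the labels near 0, and the KKT conditions rarely allow this.

**Lemma 7** *Uniformly in $\lambda$, with probability tending to one,*

$$\max_{A^\circ}|f-v|>e^{-a}\quad\text{for }v=+1\text{ and }v=-1.\tag{5}$$

**Proof** Let $s=L^6/T$, $\ell=L^2s$ and $W=[-\ell,\ell]$. We begin with two facts about typical samples.

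First, the bumps $\psi_t(x)=\exp(-(x-t)^2/s^2)$, $t\in W$, satisfy

$$\Big|\sum_i\theta_i\psi_t(x_i)\Big|\le1.\tag{6}$$

Indeed $|\psi_t|\le e$ for $|\operatorname{Im}z|\le s$. Its Chebyshev expansion on $[-L^2,L^2]$, truncated at degree $r=\lceil T/L^2\rceil$, thus has error at most $C(L^2/s)e^{-rs/2L^2}\le n^{-2}$. The truncation is bounded by $C^r(1+|z|)^r$ in the plane, so Lemma 3 bounds its contribution by $e^{-T/2+CT/L}$.

Second, Lemma 5 gives $|f|\le e^{L^9}$ on $|z|\le10\ell$. Any analytic $F$ bounded by $2e^{L^9}$ on this disc has the following property, for integers $D\ge L^{10}$:

$$|F|\le e^{-4DL}\text{ at }D\text{ inputs in }W\quad\Longrightarrow\quad|F|\le e^{-D}\text{ on }W.\tag{7}$$

To see this, interpolate at those inputs. On $W$ the interpolant is at most $Dn^{3D}e^{-4DL}$, and Hermite's remainder is at most $3e^{L^9}(2/9)^D$.

*Step 1: few inputs in $W$ are near the margins.* If $|f-1|\le1$ on $W$, then $\theta_i\le y_i$ there. By (6),

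$$\sum_{|x_i-t|\le Ls}y_i\psi_t(x_i)\ge-2\qquad\text{for }t=-3jLs,\quad 1\le j\le L/4.$$

Given the inputs, these sums are independent. Their means are nonpositive by (A3), and their variances are at least $cns\to\infty$. By the Berry–Esseen theorem each inequality has probability at most $2/3$, so all hold with probability $o(1)$. The right half of $W$ excludes $|f+1|\le1$ in the same way.

Now apply (7) with $D=L^{10}$ to $f\mp1$. With probability tending to one,

$$\text{fewer than }2L^{10}\text{ inputs in }W\text{ have }\big||f(x_i)|-1\big|\le e^{-4L^{11}}.\tag{8}$$

Fix $v$, and let $\mathcal B$ be the event that the sample is typical, (8) holds, and $|f-v|\le e^{-a}$ on $A^\circ$. We must show that $\Pr(\mathcal B)\to0$.

Using only the inputs, choose a set $U$ of $N=L^{22}$ indices with $|x_i|\le s$; a typical sample has enough. Redraw their labels to form a second sample, marked by tildes, and fit it at the same $\lambda$. Given the inputs and the other labels, the two samples are independent and identically distributed. Hence $\Pr(\mathcal B)^2\le\Pr(\mathcal B\cap\tilde{\mathcal B})$. Assume from now on that both events occur.

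*Step 2: flatness travels from $A^\circ$ to $U$.* The function $\Phi=(f-\tilde f)(S-\tilde S)$ has residues

$$\mu_i=(\theta_i-\tilde\theta_i)\big(f(x_i)-\tilde f(x_i)\big).$$

For a fixed label, (2) makes $\theta_i$ nonincreasing in $f(x_i)$. Therefore $\mu_i\le0$ for all $i\notin U$.

Lemma 6 gives $|\Phi|\le n^Cq$ in the strip, and on $A^\circ$ we have $|\Phi|\le4n^3e^{-a}q$. By (4) and conjugate symmetry, $|\Phi|\le e^{-ca}$ where $|\operatorname{Im}z|=1$ and $|\operatorname{Re}z|\le2$. Put $b=L^{24}$ and

$$w(z)=e^{-bz^2}\prod_{l\in U}(z-x_l)^2,\qquad w_l(z)=\frac{w(z)}{(z-x_l)^2}\quad(l\in U).$$

On the lines $|\operatorname{Im}z|=1$, these functions are at most $(|x|+2)^{2N}e^{b(1-x^2)}$ in modulus, where $x=\operatorname{Re}z$. Integrating $w\Phi$ and $w_l\Phi$ along the two lines, and splitting at $|x|=2$, gives

$$\Big|\sum_i\mu_iw(x_i)\Big|\le e^{-b},\qquad\Big|\sum_i\mu_iw_l(x_i)\Big|\le e^{-b}.$$

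All terms of the first sum have the same sign. Also $w_l(x_i)\le n^6w(x_i)$ for $i\ne l$. The second inequality therefore yields $|\mu_l|w_l(x_l)\le(1+n^6)e^{-b}$. Since $w_l(x_l)\ge e^{-1}n^{-6N}$,

$$|\mu_l|\le e^{-b/2}\qquad(l\in U).\tag{9}$$

*Step 3: the two fits agree on $W$.* Group $U$ into consecutive pairs along the line. Except with probability $o(1)$, at least $cN$ pairs have labels $(+1,-1)$ in the first sample and $(-1,+1)$ in the second.

On $W$, the fit $f$ is within $\frac12$ of its Taylor polynomial of degree $L^{10}$. If both members of such a pair have $y_lf(x_l)\ge1$, this polynomial changes sign between them. So at least $cN-L^{10}\ge L^{12}$ of the pairs contain a point with $\alpha_l=1$.

At these points $|\theta_l-\tilde\theta_l|=\alpha_l+\tilde\alpha_l\ge1$, and (9) gives $|f-\tilde f|\le e^{-b/2}$. By (7), $|f-\tilde f|\le e^{-L^{12}}$ on $W$.

*Step 4: such agreement is unlikely.* Define $\tau_i(y)=y\,\mathbf 1\{yf(x_i)<1\}$. By (8) and Step 3, $\tilde\theta_i=\tau_i(\tilde y_i)$ for all but $2L^{10}$ inputs in $W$. Applying (6) to the second sample gives

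$$\Big|\sum_{x_i\in W}\tau_i(\tilde y_i)\psi_0(x_i)\Big|\le2L^{10}+2.$$

Given the first sample, this sum is a constant plus $N$ independent bounded terms. Each has variance at least $c$, because $\tau_i(1)-\tau_i(-1)\ge1$ and $\psi_0(x_i)\ge1/e$ for $i\in U$. By the Berry–Esseen theorem, the inequality has probability $O(L^{10}/\sqrt N)=O(1/L)$. ■

## 5. The Path

### 5.1 Movement of the Multipliers

We now show that ripples of the size in (5) force many multipliers to move soon afterwards.

**Lemma 8** *Suppose the sample is typical and (5) holds at $\lambda$. For $\tilde\lambda=\lambda\exp(-L^{111})$,*

$$\Delta:=\sum_i|\alpha_i(\lambda)-\alpha_i(\tilde\lambda)|\ge n/L^{106}.$$

**Proof** Tildes now refer to the same sample at $\tilde\lambda$. Let $G=1-f$. By Lemma 5 and Cauchy's estimate, $|G|\le Cn$ and $|G'|\le n^2$ on $A$. With (5), this gives $\int_{A^\circ}|G|\ge e^{-3a}$.

Put $h=L^{-26}$ and $\sigma=L^{-52}$. As an interval grows from $A^\circ$ to $A$, the integral of $|G|$ over it can double only $O(a)=o(1/h)$ times. We can therefore find intervals $A^\circ\subset A_0\subset A_1\subset A_2\subset A_3\subset A$, with $A_{j+1}$ the $h$-neighborhood of $A_j$, such that

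$$\nu:=\int_{A_0}|G|\ge e^{-3a},\qquad\int_{A_3}|G|\le2\nu.$$

Let $w$ be the indicator of $A_1$ convolved with the $N(0,\sigma^2)$ density. This function is entire, and

$$|w(z)|\le w(\operatorname{Re}z)\,e^{(\operatorname{Im}z)^2/2\sigma^2}.$$

On the real line $0\le w\le1$ and $|w'|\le1/\sigma$, with $w\ge\frac12$ on $A_0$. Outside $A_2$, both $w$ and its integral are $O(e^{-L^{52}/2})$, which is negligible compared with $\nu/n^C$. We test both sets of multipliers against $u=wG$.

*The multipliers at $\lambda$ correlate with $u$.* Write $u_\pm$ for the positive and negative parts of $u$. By (2),

$$\theta_iu(x_i)\ge y_iu_+(x_i)+\mathbf 1\{y_i=-1\}\,u_-(x_i).$$

Cover $A_2$ by consecutive cells of length $\delta$, with union $A_2'$. Typicality gives, cell by cell,

$$\sum_{x_i\in A_2'}\theta_iu(x_i)\ge cn\int_{A_2'}|u|-Cn\delta\int_{A_2'}|u'|.$$

A polynomial $Q$ of degree $k$ satisfies $\int_{-1}^1(1-x^2)|Q'|\le(k+4)\int_{-1}^1|Q|$. This follows from Bernstein's $L_1$ inequality applied to $Q(\cos t)\sin^2t$. We use it on $A_3$ with $Q=1-P$ from Lemma 5, and obtain

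$$\int_{A_2'}|u'|\le C(T/h+1/\sigma)\,\nu=o(\nu/\delta).$$

The inputs outside $A_2'$ contribute negligibly, by Lemma 6. Thus

$$\sum_i\theta_iu(x_i)\ge cn\nu.\tag{10}$$

*The multipliers at $\tilde\lambda$ do not.* On $|z|\le3L^2$ we have $|w|\le e^{5L^{108}}$. Its Taylor polynomial $w_r$ of degree $r=L^{109}$ is therefore within $e^{-r}$ of $w$ at every input, and $|w_r(z)|\le e^r(1+|z|)^r$. Apply Lemma 3 to $w_rG$, and Lemma 6 to the remainder:

$$\Big|\sum_i\tilde\theta_iu(x_i)\Big|\le\sqrt{\tilde\lambda/\lambda}\;e^{CL^{110}}+Cn^2e^{-r}\le\nu.\tag{11}$$

*A few points cannot account for the difference.* Let $\Phi=G(S-\tilde S)$. By the residue theorem and conjugate symmetry,

$$\Big|\sum_i(\theta_i-\tilde\theta_i)u(x_i)\Big|\le\frac1\pi\int_{\operatorname{Im}z=\sigma}|w\Phi|\,|dz|.\tag{12}$$

Lemma 6 gives $|\Phi|\le n^Cq$, so the part with $\operatorname{Re}z\notin A_2$ is negligible.

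For $\operatorname{Re}z\in A_2$ we use (4). Here $\kappa:=\omega_z(A_3)\ge1-C\sigma/h=1-CL^{-26}$, and the density of $\omega_z$ on the real axis is at most $1/\sigma$. The boundary outside $A_3$ therefore contributes at most $o(1)$ to (4). On $A_3$ we have $|\Phi|\le2q|G|H$, where

$$H(x)=\sum_i\frac{|\theta_i-\tilde\theta_i|}{|x-x_i|+n^{-2}},\qquad\int_{A_3}H\le CL\Delta.$$

Applying Jensen's inequality to $\log|G|$ and to $\log H$ separately gives

$$|\Phi(z)|\le C\Big(\frac\nu\sigma\cdot\frac{L\Delta}\sigma\Big)^{\kappa}\le C\nu\,(1+L^{105}\Delta).$$

The last step uses $\nu^{\kappa-1}\le e^{3a(1-\kappa)}\le C$. Now (10)–(12) give $cn\nu\le C\nu(1+L^{105}\Delta)$, and the lemma follows. ■

### 5.2 Counting the Breakpoints

**Proof of Theorem 1** Take $\lambda$ and $\tilde\lambda$ as in Lemma 8. We first bound the size of the elbow at $\lambda$. For $v=\pm1$, center Jensen's formula for $f-v$ at a point supplied by (5), with radii $2L^2$ and $4L^2$. By (3), $f-v$ has at most $C(T+L^4+a)\le CT$ zeros in $[-L^2,L^2]$. So the elbow has $O(T)=o(n/L^{106})$ points.

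By Lemma 8, at least $n/(2L^{106})$ points have $\alpha_i(\lambda)\in\{0,1\}$ and $\alpha_i(\tilde\lambda)\ne\alpha_i(\lambda)$. Each departs somewhere in $(\tilde\lambda,\lambda]$. By Lemma 4, this interval contains at least $n/(6L^{106})$ breakpoints.

Now let $\lambda_j=\exp(-T-jL^{111})$ for $0\le j<\lfloor T/L^{111}\rfloor$. By Lemma 7 and Markov's inequality, (5) holds for at least half of these values, with probability tending to one. The corresponding intervals are disjoint, and together contain at least $cnT/L^{217}$ breakpoints. ■

This result can be read in terms of effective rank. Expanding $K$ in the basis $e_j$ shows that, for a typical sample, at most $T$ eigenvalues of the Gram matrix exceed $e^{-2T}$. So in the range of Theorem 1, reaching $\lambda$ takes at least $n$ times the effective rank at threshold $\lambda$ in moves, up to logarithmic factors.

## 6. An Example in Every Dimension

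Here we prove Theorem 2. The flip probability $1/3$ turns the hinge risk into an $L_1$ distance, and this lets us locate the ripples explicitly.

Write $x$ for the first coordinate, $B=\operatorname{sign}x$, and $\|\cdot\|_1$ for the norm under the uniform distribution. Let $R(u)=\mathrm E[1-Yu(X)]_+$, with empirical version $R_n$. A direct calculation gives

$$R(u)\ge\tfrac23+\tfrac13\|u-B\|_1,\quad\text{with equality if }Bu\ge-1.\tag{13}$$

### 6.1 The Best Polynomial

For even $m$, the function $\chi(x)=\sin(m\arcsin x)/(x\sqrt{1-x^2})$ is an even polynomial of degree $m-2$. It satisfies $|\chi|\le m$ on $[-1,1]$. Its product formula shows that $\chi(\mathrm iy)\ge m$ for real $y$, and $\chi(\mathrm iy)\le Cm$ for $|y|\le1/m$. Define the polynomial

$$P_m(x)=\frac2\pi\int_0^\infty\Big(1-\frac{\chi(x)}{\chi(\mathrm iy)}\Big)\frac{x\,dy}{x^2+y^2},$$

of degree at most $m-3$. Since $B=\frac2\pi\int_0^\infty x(x^2+y^2)^{-1}dy$, the error $B-P_m$ has the sign of $\sin(m\arcsin x)$ on $(-1,1)$, and

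$$\frac{c\,|\sin(m\arcsin x)|}{1+m^2x^2}\le|B-P_m|\le1.\tag{14}$$

Up to a global sign, this sign pattern is that of the Chebyshev polynomial $U_{m-1}$. It is classical that the pattern is orthogonal on $[-1,1]$ to all polynomials of degree at most $m-2$. Hence $P_m$ is a best $L_1$ approximation to $B$ of that degree, and

$$\|B-P_m\|_1=\int_0^{\pi/2}\operatorname{sign}(\sin mt)\cos t\,dt=\tan\frac\pi{2m}.\tag{15}$$

### 6.2 Following the Best Polynomial

Let $k$ be an even integer nearest to $n^{1/(2p+2)}/L$. Put

$$N_d=(2d/e\gamma)^{d/2},\qquad\lambda_m=N_{m+2L}^{-2}.$$

For $d\ge k$, the ratio $N_{d+L}/N_d$ exceeds any fixed power of $n$. Likewise, the Taylor polynomials of $e^{\pm\gamma x^2}$ of degree $L$ have error on $[-1,1]$ below any fixed power of $1/n$.

**Lemma 9** *Uniformly over even $m\in[k,2k]$, the following holds at $\lambda_m$ with probability tending to one. Only $o(n/L^2)$ inputs have $f(x_i)=1$, and*

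$$\sum_i\big|\alpha_i-\mathbf 1\{y_iP_m(x_i)<1\}\big|\;|1-y_iP_m(x_i)|\le CnL/k^2.\tag{16}$$

**Proof** On the cube, $P_m$ is within $n^{-2}$ of $e^{-\gamma x^2}Q(x)$, where $Q$ has degree at most $d=m+L$ and is bounded on $[-1,1]$. By Bernstein–Walsh,

$$|Q(z)|\le C(4+4|z|^2)^{d/2}\le CN_de^{\gamma|z|^2}.$$

Lemma 3 with $M=CN_d$ and $r=0$ gives $|\sum\theta_iP_m(x_i)|\le1$. By (2), $\sum\alpha_i-\sum\xi_i=\lambda\|g\|^2\ge0$. The left side of (16) therefore equals

$$nR_n(P_m)-\sum_i\alpha_i+\sum_i\theta_iP_m(x_i)\ \le\ n\big(R_n(P_m)-R_n(f)\big)+1.\tag{17}$$

We next replace $R_n$ by $R$. By (3), $|f|\le k^{2k}e^{2\gamma pk}$ on the complex ball of radius $\sqrt{pk}$. So on the cube, $f$ is within $k^{-k}$ of its Taylor polynomial $F$ of total degree $8k$.

Let $V$ be the Legendre reproducing kernel for degree at most $8k$ in each variable. On the cube, $|V|\le Ck^{2p}$ and $\mathrm E\,V(X,t)^2\le Ck^{2p}$. For independent random signs $\varepsilon_i$, Bernstein's tail bound on a grid of polynomial size gives

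$$\mathrm E\max_t\Big|\sum_i\varepsilon_iV(x_i,t)\Big|\le Ck^p\sqrt{nL}.$$

By symmetrization and contraction (Ledoux and Talagrand, 1991),

$$\mathrm E\sup_u\big|(R_n-R)(u)-(R_n-R)(P_m)\big|\le Ck^{p-1}\sqrt{L/n}=o(k^{-2}),$$

where $u$ ranges over polynomials of total degree at most $8k$ with $\|u-P_m\|_1\le10/k$. We may thus assume that the supremum is at most $k^{-2}$.

On the boundary of this ball, (13) and (15) give $R(u)-R(P_m)\ge2/k$. The left side of (17) is nonnegative, so $R_n(F)\le R_n(P_m)+2/n$. By convexity, $F$ lies in the ball. The bound on $V$ then gives $|f|\le n$ on the cube.

Now fix all coordinates but the first. By (3), $|e^{\gamma z^2}f|\le C\sqrt n\,N_{m+2L}\,e^{\gamma|z|^2}$ in that coordinate. On the Bernstein ellipse with parameter $\sqrt{2j/\gamma}$, this bounds the $j$th Chebyshev coefficient by $C\sqrt n\,N_{m+2L}/N_j$ for $j\ge k$. Truncate at degree $m+3L$, and multiply by the Taylor polynomial of $e^{-\gamma x^2}$ of degree $L$. We find that on each such line, $f$ is within $1/n$ of a polynomial of degree at most $m+4L$. By (13) and (15),

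$$R(P_m)-R(f)\le\frac13\Big(\tan\frac\pi{2m}-\tan\frac\pi{2(m+4L+2)}\Big)+\frac1n\le\frac{CL}{k^2}.$$

Together with (17) and the deviation bound for $F$, this proves (16).

Finally, $\|F-B\|_1=O(1/k)$, so $\max|F-1|\ge\frac12$ on the cube. By Brudnyi and Ganzburg (1973), a nonzero polynomial of total degree at most $D$ is below $\varepsilon$ times its maximum modulus on at most a fraction $4p\,\varepsilon^{1/D}$ of the cube. Hence $\{|F-1|\le k^{-k}\}$ has probability $O(k^{-1/8})$. Sets of this form have VC dimension $O(k^p)$. With probability tending to one, this set therefore contains $O(nk^{-1/8}+\sqrt{nk^pL})=o(n/L^2)$ inputs. ■

**Proof of Theorem 2** Take even $m$ and $m'=m+2L^2$ in $[k,2k]$. Consider the points with label $+1$ for which $t=\arcsin x$ satisfies

$$|2L^2t-\pi|\le\tfrac14\quad\text{and}\quad\sin mt\ge\tfrac12.$$

With probability tending to one there are at least $cn/L^2$ of them. They have $\sin m't\le-\frac14$, so by (14) both $1-P_m$ and $P_{m'}-1$ are at least $cL^4/k^2$ there.

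Discard the $o(n/L^2)$ points that are at the elbow at $\lambda_m$ or $\lambda_{m'}$. By (16), all but $O(n/L^3)$ of the rest have $\alpha_i(\lambda_m)=1$ and $\alpha_i(\lambda_{m'})=0$. Lemma 4 then gives $cn/L^2$ breakpoints in $(\lambda_{m'},\lambda_m]$.

There are $\lfloor k/2L^2\rfloor$ disjoint intervals of this kind. By Markov's inequality the bound holds for at least half of them, with probability tending to one. The total is at least $cnk/L^4$. ■

## 7. Discussion

The closest earlier result is that of Gärtner et al. (2012), who disproved the linear estimate in the worst case. They arrange $n=2d+2$ points in $\mathbb R^d$ so that the path has on the order of $2^d$ bends. Mairal and Yu (2012) give an exponential construction for the lasso. Those examples are designed for each $n$, and leave open whether the estimate holds for samples from a fixed distribution.

The published results we know for random data are upper bounds for related linear models. Portnoy (1991) obtains $O(n\log n)$ breakpoints for regression quantiles, and Li and Singer (2018) obtain a polynomial smoothed bound for the lasso. Theorems 1 and 2 show that the linear estimate for the SVM fails by a power of $n$ with the dimension, the kernel and the distribution all fixed.

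Several of our tools have precedents.

- The polynomial behavior of smooth kernels is familiar from the flat limit (Driscoll and Fornberg, 2002). Belkin et al. (2018) show that fitting noisy labels with the radial kernel requires a very large norm.
- Lemma 5 is a crude version, for irregular points, of the interior bounds of Rakhmanov (2007).
- Lemma 6 imitates the classical identity for the product of an orthogonal polynomial and its function of the second kind.
- Section 6.1 is classical $L_1$ approximation; see Vaaler (1985) for the band-limited analogue.

Our results have three limitations. They are asymptotic, and concern values of $\lambda$ far below those used in floating-point work, so they are consistent with the timings of Hastie et al. (2004). For $p\ge2$ we treat one distribution, and the planar mixture example is not covered. Finally, we prove no upper bound, and it remains open whether $n^{2+o(1)}$ breakpoints suffice on the line.
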